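# Confidence intervals for the community size in a sparse stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic block model with bounded expected degrees and two communities of unknown sizes, we determine how accurately the size of the smallest community can be learned from one graph with $n$ vertices. The minimax error and the minimax length of confidence intervals are of order $n^{3/4}$ below the Kesten–Stigum threshold, $n^{2/3}$ at the threshold and $n^{1/2}$ above it. These are instances of a single rate, for which we prove matching upper and lower bounds without logarithmic factors, at every distance from the threshold and as a function of the imbalance between the communities. The estimator counts self-avoiding paths of a data-dependent length. The lower bound rests on a difference inequality for the Fisher information: if the information about the size were too large, it would blow up when a few vertices are added or a few labels are revealed.

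## 1 Community sizes in sparse random graphs

In the two-community stochastic block model (Holland, Laskey and Leinhardt, 1983), edges occur independently, with probability $c/n$ within communities and $d/n$ between them. Kleijn and van Waaij (2021) study this model with known edge probabilities and a smallest community of unknown size $m$, and construct confidence sets for the community assignment. In their section 4 they consider selecting $m$ first, and report that there is no straightforward way to do so consistently without also estimating the assignment.

We ask a quantitative question about the same parameter: *how short can a confidence interval for $m$ be?* With bounded degrees, the confidence sets of Kleijn and van Waaij are unions of Hamming balls with radii of order $n$, so they locate $m$ only to within order $n$. We show that much more is possible, and that the answer changes at the critical value $1$ of
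$$s=\frac{(c-d)^2}{2(c+d)}.$$
Subsection 1.1 reviews related work and subsection 1.2 lists the results.

### 1.1 Earlier work on sizes and parameters

For balanced communities, an assignment correlated with the truth can be found if and only if $s>1$. This is the Kesten–Stigum threshold, predicted by Decelle et al. (2011) and established by Mossel, Neeman and Sly (2015, 2018) and Massoulié (2014). Above the threshold, Mossel, Neeman and Sly (2015) estimate $c$ and $d$ from cycle counts. Ghandali (2026) studies the Fisher information for the signal strength.

Class proportions can be estimated by subgraph moments (Bickel, Chen and Levina, 2011) and, with growing degrees, by likelihood methods (Bickel et al., 2013). The $\sqrt n$-rates in that literature concern a fixed regular parameter. They are not uniform near equal sizes, where the two communities have the same expected degree. Shen and Lu (2020) test combinatorial properties of communities when degrees diverge, and van Waaij and Kleijn (2021) study posterior-based tests in the present model. We know of no earlier determination of the minimax rate for $m$ at bounded degrees.

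Several of our tools are borrowed. Self-avoiding path statistics come from Massoulié (2014), Mossel, Neeman and Sly (2018) and Hopkins and Steurer (2017), and our choice of their length is in the spirit of Lepski (1991). We use the second-moment method as in Mossel, Neeman and Sly (2015), the cavity method (see Coja-Oghlan et al., 2018) and Montanari's (2008) device of revealing random labels. Differential inequalities in an external field at a critical point go back to Aizenman and Barsky (1987).

### 1.2 Minimax rates and confidence intervals for the size

The main results are theorems 3.2 and 5.3. They have the following consequences.

(i.) For fixed positive $c\ne d$,
$$\inf_{\hat m}\max_\theta P_\theta|\hat m-m_\theta|\asymp\begin{cases}n^{3/4},&s<1,\\ n^{2/3},&s=1,\\ n^{1/2},&s>1.\end{cases}$$

(ii.) The transition is resolved completely. The rate is $n^{3/4}(1-s)^{1/4}$ for $s\le1-n^{-1/3}$, it is $n^{2/3}$ for $|s-1|\le n^{-1/3}$, and it is $n^{1/2}(s-1)^{-1/2}$ for $s\ge 1+n^{-1/3}$.

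(iii.) The rate improves with the imbalance as in definition 2.1, and one estimator attains it without knowing the imbalance.

(iv.) The same rate is the minimax length of confidence intervals at every fixed level (corollary 6.1). For $s\le1$, the posterior for the uniform prior is overconfident about $m$ (corollary 6.2).

The main new ingredient is the Fisher information inequality of lemma 5.1.

## 2 The model and the rate

We write an assignment $\theta$ as a vector $x\in\{-1,1\}^n$, identified with $-x$. Put
$$D=\frac{c+d}2,\qquad \lambda=\frac{c-d}{c+d},\qquad s=D\lambda^2 .$$
Under $P_\theta$ the edge indicators $X_{ij}$, $i<j$, are independent with means $(D/n)(1+\lambda x_ix_j)$. We also write $P_\theta$ for the expectation. The *imbalance* is $\mu_\theta=|\sum_ix_i|/n$, so that $m_\theta=n(1-\mu_\theta)/2$.

The pair $(c,d)$ is known and may depend on $n$. It ranges over a fixed compact set $\mathscr C\subset\{c>0,\ d>0,\ c\neq d\}$, so $|\lambda|$ is bounded away from $0$ and $1$. Throughout, $n$ is sufficiently large. Unless stated otherwise, the constants $C,c_0>0$ and those implied by $\lesssim$ and $\asymp$ depend only on $\mathscr C$, and they may change from line to line.

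**Definition 2.1.** For $0\le m\le n/2$, let $\mu=1-2m/n$ and
$$\varepsilon=\max\{|s-1|,\ \mu,\ n^{-1/3}\},\qquad 
\omega=\begin{cases}\mu^2/\varepsilon+(n\varepsilon)^{-1/2},&s\le1,\\ \varepsilon,&s>1.\end{cases}$$
The *rate* at $m$ is $r_n(m)=\sqrt{n/\omega}$.

Thus the rate is that of estimating $m$ from $n\omega$ labels sampled with replacement. Directly from the definition,
$$\omega\le2\varepsilon,\qquad n\varepsilon\omega^2\ge1,\qquad \mu^2\le\varepsilon\omega. \tag{1}$$
Moreover $\omega\ge\varepsilon$ unless $\varepsilon=1-s$, and $r_n(m')\le \sqrt2\,r_n(m)$ for $m'\le m$.

## 3 Estimation of the community size

The variables $Y_{ij}=(nX_{ij}-D)/(D\lambda)$ have means $x_ix_j$. Let $S_\ell$ be the average of $Y_{v_0v_1}\cdots Y_{v_{\ell-1}v_\ell}$ over all sequences of $\ell+1$ distinct vertices. Each product has mean $x_{v_0}x_{v_\ell}$, so $P_\theta S_\ell=(n\mu_\theta^2-1)/(n-1)$. Hence
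$$T_L=\frac1n+\frac{n-1}{nL}\sum_{\ell=1}^LS_\ell$$
is unbiased for $\mu_\theta^2$.

Let $\varepsilon_0=\max\{|s-1|,n^{-1/3}\}$. Let $L_*$ be the largest power of two not exceeding $1/\varepsilon_0$ if $s\le1$, and not exceeding $\sqrt{n\varepsilon_0}$ if $s>1$. Define
$$G_L=\sum_{j=1}^Ls^{-j},\qquad v_L=\frac{L^2G_L}n .$$
For $j\le L_*$ we have $s^{-j}\lesssim1$, and for $s>1$ we have $G_L\le1/(s-1)$. Consequently, for $L\le L_*$,
$$G_L\lesssim\min\{L,1/\varepsilon_0\},\qquad v_L\lesssim1,\qquad L^2\lesssim n. \tag{2}$$

**Lemma 3.1.** *If $L\le L_*$ and $\mu_\theta L\le4$, then $W_L=L^2(T_L-\mu_\theta^2)$ satisfies $P_\theta W_L^2\lesssim v_L$.*

The proof is in appendix A. The lemma permits path lengths up to order $1/\mu_\theta$, so we lengthen the paths until the imbalance becomes visible. Let $\hat L$ be the smallest $L\in\{1,2,4,\dots,L_*\}$ with $L^2T_L\ge2$, or $L_*$ if there is none. Put
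$$\hat\mu=\min\bigl\{\sqrt{\max(T_{\hat L},0)},\ 4/\hat L\bigr\},\qquad \hat m=\tfrac n2(1-\hat\mu).$$

**Theorem 3.2.** *For every $\theta$, $\;P_\theta|\hat m-m_\theta|\lesssim r_n(m_\theta)$.*

*Proof.* Evaluate $\mu,\varepsilon,\omega$ at $m_\theta$. Let $L_0$ be the largest power of two with $L_0\le L_*$ and $\mu L_0\le4$. When $\hat L\le L_0$, truncation at $4/\hat L\ge\mu$ does not increase the error. Four events cover all possibilities.

1. *$\hat L=L<L_*$ with $\mu L\le1$.* Then $W_L\ge1$ and $|\hat\mu-\mu|\le W_L/L\le W_L^2/L$. The total contribution to the risk is $\lesssim\sum_{L\le L_0}v_L/L\le2v_{L_0}/L_0$, where the sum is over powers of two.
2. *$\hat L=L$ with $1<\mu L\le4$.* Then $|\hat\mu-\mu|\le|T_L-\mu^2|/\mu\le|W_L|/L$. There are at most two such $L$, and they contribute $\lesssim\sqrt{v_{L_0}}/L_0$.
3. *$\hat L>L_0$.* Then $\mu L_0>2$ and $W_{L_0}<-2$. This event has probability $\lesssim v_{L_0}$, and on it the error is at most $4/L_0$.
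4. *$\hat L=L_0=L_*$.* The error is at most $\min\{|T_{L_*}-\mu^2|^{1/2},\ |T_{L_*}-\mu^2|/\mu\}$.

By (1) and (2), the first three events contribute
$$\lesssim \sqrt{v_{L_0}}/L_0=\sqrt{G_{L_0}/n}\lesssim(n\varepsilon)^{-1/2}\lesssim(n\omega)^{-1/2}.$$
The fourth requires $\mu\le4/L_*\lesssim\varepsilon_0$, so that $\varepsilon\asymp\varepsilon_0$. If $s>1$, it contributes $\lesssim1/L_*\asymp(n\omega)^{-1/2}$. If $s\le1$, then $\operatorname{Var}T_{L_*}\lesssim\varepsilon/n$, and it contributes
$$\lesssim\min\{(\varepsilon/n)^{1/4},\ (\varepsilon/n)^{1/2}/\mu\}\asymp(n\omega)^{-1/2}.$$
Multiplying by $n/2$ gives the claim. $\square$

## 4 Posterior overlaps

For the lower bound we need to know that a posterior sample has overlap at most of order $\omega$ with the truth. In this section and in subsection 5.1 we fix sequences $(c,d)$ and $m$ along which $\omega\to0$.

### 4.1 An auxiliary experiment

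Take $N$ vertices with independent labels $x_i$ from the law $\pi$ on $\{-1,1\}$ with mean $\zeta$. For $i<j$ we observe independent Poisson counts with means $(D/n)(1+\lambda x_ix_j)$. In addition, each label is revealed independently with probability $h$. All estimates will be uniform over
$$n\le N\le n(1+\varepsilon/2),\qquad 0\le\zeta\le3\sqrt{\varepsilon\omega},\qquad 0\le h\le3\varepsilon\omega. \tag{3}$$
Put $t=sN/n$. After splitting the sequence in two, we are in one of the following cases.

* **Case (A):** $\varepsilon=1-s$. Then $t\le1-\varepsilon/2$.
* **Case (B):** $\varepsilon\neq1-s$. Then $\varepsilon\le\omega\le2\varepsilon$, so $\varepsilon\to0$, and $|t-1|\le2\varepsilon$.

Write $\langle\cdot\rangle$ for the posterior expectation, extended to independent posterior samples $x^1,\dots,x^4$. Write $E$ for the expectation in the experiment. For non-empty $S\subset\{1,2,3,4\}$, define the *overlap*
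$$R_S=\frac1N\sum_{i=1}^N\prod_{a\in S}x_i^a ,$$
and set
$$u=\max_{|S|=2}|R_S|,\qquad\tau=\max_{|S|\ge3}|R_S|,\qquad \bar R=\max\{\zeta,\max_S|R_S|\},\qquad \chi=\bar R^3+\bar R\tau .$$
The quantities of interest are
$$U=E\langle R_{12}\rangle=E\langle x_1\rangle^2,\qquad V=E\langle R_{12}^2\rangle=\frac1{N^2}\sum_{i,j}E\langle x_ix_j\rangle^2 .$$
We have $0\le U\le\sqrt V$. Additional data cannot decrease the second moment of a conditional expectation, so $U$ and $V$ are non-decreasing in $h$. For $|S|\ge2$ and $k\ge1$,
$$\langle R_S^{2k}\rangle=N^{-2k}\sum_{i_1,\dots,i_{2k}}\langle x_{i_1}\cdots x_{i_{2k}}\rangle^{|S|}\le\langle R_{12}^{2k}\rangle. \tag{4}$$

Now add a vertex with label $\sigma\sim\pi$ and counts $K=(K_1,\dots,K_N)$, and write $\langle\cdot\rangle_+$ for the posterior in the experiment with $N+1$ vertices. Let $E_\kappa$ denote expectation over independent $K_j\sim\text{Poisson}(\kappa D/n)$, with all else fixed. Given $(\sigma,x)$, the density of $K$ with respect to $E_1$ is
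$$\psi_\sigma(x)=\prod_j(1+\lambda\sigma x_j)^{K_j}e^{-D\lambda\sigma x_j/n}.$$
Put $Z_\sigma=\langle\psi_\sigma\rangle$ and $Z=\sum_\sigma\pi(\sigma)Z_\sigma$. Then $Z$ is the density of $K$ given the old data. With $\sigma^S=\prod_{a\in S}\sigma^a$, the Poisson generating function gives, for $J\subset\{1,2,3,4\}$,
$$E_\kappa\prod_{a\in J}\psi_{\sigma^a}(x^a)=\exp\Bigl(\kappa t\!\!\sum_{S\subset J,\,|S|\ge2}\!\!\lambda^{|S|-2}\sigma^SR_S+\frac{(\kappa-1)t}\lambda\sum_{a\in J}\sigma^aR_a\Bigr). \tag{5}$$

### 4.2 The order of the overlap

The next two lemmas are proved in appendices B and C.

**Lemma 4.1.** *There is a sequence $\eta_n\to0$ such that, outside an event of probability $O(n^{-2})$ under $E\langle\cdot\rangle$,*
$$\max_a|R_a|\le\zeta+\frac{\log n}{\sqrt n},\qquad u+\tau\le\eta_n,\qquad \tau^2\lesssim u^3+\varepsilon u^2+\varepsilon\omega^2+\frac{\log^2n}n,$$
*and in case (A) also $u\lesssim\omega+(n\varepsilon)^{-1/2}\log n$.*

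**Lemma 4.2.** *We have*
$$U\le tU-t^2E\langle R_{13}R_{23}\rangle+C\bigl(h+\zeta^2+E\langle\chi\rangle\bigr), \tag{6}$$
$$V\le N^{-1}+tV+C\,E\bigl\langle|R_{12}|(h+\zeta^2+\chi)\bigr\rangle. \tag{7}$$

**Proposition 4.3.** *In the range (3), with $h\le\varepsilon\omega$, we have $V\lesssim\omega^2$.*

*Proof.* *Case (A).* If $\omega\ge(n\varepsilon)^{-1/2}\log n$, the last bound of lemma 4.1 suffices. Otherwise, outside the exceptional event,
$$u\lesssim(n\varepsilon)^{-1/2}\log n\le n^{-1/3}\log n,\qquad\tau\lesssim n^{-1/2}\log^{3/2}n,\qquad\bar R\lesssim n^{-1/4}\log n .$$
Hence $E\langle|R_{12}|\chi\rangle\lesssim n^{-13/12}\log^4n$, and (7) gives $\varepsilon V\lesssim n^{-1}+\varepsilon\omega\sqrt V$. By (1), $V\lesssim\omega^2$.

*Case (B).* Outside the exceptional event, $z=u+\varepsilon$ satisfies $n^{-1/3}\le z=o(1)$. Lemma 4.1 then gives $\tau=o(z)$ and $\bar R\lesssim z$, so $E\langle\chi\rangle=o(V+\varepsilon^2)$. From (6),
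$$E\langle R_{13}R_{23}\rangle\lesssim\varepsilon^2+\varepsilon\sqrt V+o(V). \tag{8}$$

Let $b_i=\langle x_i\rangle$ and $\Sigma_{ij}=\langle x_ix_j\rangle-b_ib_j$. Revealing a hidden label $x_j$ increases the expectation of $b_i^2$ by $\Sigma_{ij}^2/\Sigma_{jj}\ge\Sigma_{ij}^2$, and $\Sigma_{ij}=0$ if $x_j$ is already revealed. Differentiating in the revealing probability of each vertex and summing gives
$$\partial_hU\ge N^{-1}\sum_{i,j}E\Sigma_{ij}^2 .$$
Also $\langle R_{13}R_{23}\rangle=N^{-2}\langle(b\cdot x)^2\rangle\ge N^{-2}|b|^4$. Since $\langle x_ix_j\rangle^2\le2b_i^2b_j^2+2\Sigma_{ij}^2$, we obtain
$$V\le2E\langle R_{13}R_{23}\rangle+2N^{-1}\partial_hU .$$
With (8), this yields $V\lesssim\varepsilon^2+n^{-1}\partial_hU$.

For $0\le y\le3$, let $\varphi(y)$ be the value of $U/\varepsilon$ at $h=\varepsilon\omega y$. Because $n\omega\varepsilon^2\ge1$, there is a constant $C_1\ge1$ with
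$$\varphi^2\le V/\varepsilon^2\le C_1(1+\varphi').$$
If $\varphi(2)>2C_1$, then $\varphi'\ge\varphi^2/(2C_1)$ on $[2,3]$. Integrating $(-1/\varphi)'$ gives $1/\varphi(2)\ge1/(2C_1)$, a contradiction. So $\varphi(2)\le2C_1$ and $\int_1^2V\,dy\le C_1(1+2C_1)\varepsilon^2$. Monotonicity of $V$ in $h$ completes the proof. $\square$

## 5 Lower bounds for the community size

### 5.1 Fisher information

Let $M=\sum_{i\le N}x_i$. The score for $\zeta$ in the auxiliary experiment is $(\langle M\rangle-N\zeta)/(1-\zeta^2)$. Up to the factor $(1-\zeta^2)^{-2}$, the Fisher information is therefore
$$I(N,h)=\operatorname{Var}\langle M\rangle\le N .$$
The variances of the individual terms $\langle x_i\rangle$ add up to $O(n\omega)$ by proposition 4.3. The difficulty lies in their covariances, which we bound by increments of $I$ itself. Put $\gamma=2D/n$ and
$$\delta_1=I(N+1,h)-I(N,h),\qquad\delta_2=I(N,h+\gamma)-I(N,h).$$

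**Lemma 5.1.** *If $N$ and $N+1$ are in the range (3) and $h\le\varepsilon\omega$, then $\delta_1,\delta_2\ge0$ and*
$$\frac{I(N,h)}{n\omega}\lesssim1+\sqrt{\delta_1}+\sqrt{\varepsilon\delta_2}.$$

*Proof.* Revealing more labels cannot decrease $I$, so $\delta_2\ge0$. Add a vertex, keep $M$ for the sum of the old labels, and put
$$\Delta=\langle\sigma\rangle_+-\zeta,\qquad\Gamma=\langle M\rangle_+-\langle M\rangle .$$
Both have conditional mean zero given the old data, so $\delta_1=E(\Delta+\Gamma)^2\ge0$. By exchangeability of the $N+1$ vertices,
$$\frac{I(N+1,h)}{N+1}=\operatorname{Cov}\bigl(\sigma,\langle M+\sigma\rangle_+\bigr)=E\Delta^2+E\Delta\Gamma. \tag{9}$$
Proposition 4.3, applied with $N+1$ vertices, gives $E\Delta^2\lesssim\omega$. Hence $E\Gamma^2\lesssim\delta_1+\omega$.

Write $\tilde M=M-\langle M\rangle$, so that $\Gamma=\langle\tilde M\rangle_+$. If $\sigma$ is revealed, then $\Delta=\sigma-\zeta$ is independent of $\tilde M$, so this event contributes zero to $E\Delta\Gamma$. If $\sigma$ is hidden, then $\Delta=A/Z$ and $\Gamma=B/Z$, where
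$$A=\sum_\sigma\pi(\sigma)(\sigma-\zeta)Z_\sigma,\qquad B=\sum_\sigma\pi(\sigma)B_\sigma,\qquad B_\sigma=\langle\tilde M\psi_\sigma\rangle .$$
Consequently,
$$\frac{E\Delta\Gamma}{1-h}=EE_1\frac{AB}Z=EE_1[AB]-EE_1\frac{AB(Z-1)}Z. \tag{10}$$

*The last term of (10).* By (5) and a first-order Taylor expansion, for $k=2,3$,
$$|E_1Z^k-1|\lesssim\sum_{|S|\ge2}\langle\zeta^2|R_S|+R_S^2\rangle .$$
As $E_1Z=1$, inequality (4) and proposition 4.3 give $EE_1[Z(Z-1)^2]\lesssim\omega^2$. Furthermore $|A|\le2Z$ and $(1-h)EE_1[B^2/Z]\le E\Gamma^2$. By the Cauchy–Schwarz inequality, the last term of (10) is $O(\omega\sqrt{\delta_1+\omega})$.

*The term $EE_1[AB]$.* By (5),
$$E_1[\psi_\sigma(x^1)\psi_{\sigma'}(x^2)]=\cosh(tR_{12})+\sigma\sigma'\sinh(tR_{12}).$$
The weights $\pi(\sigma)(\sigma-\zeta)$ sum to zero, so the hyperbolic cosine drops out of $E_1[AB_{\sigma'}]$. Thus $E_1[AB_{\sigma'}]$ is odd in $\sigma'$, and $E_1[AB]=\zeta E_1[AB_{+1}]$. It follows that
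$$|EE_1[AB]|\le\zeta\,\bigl(EE_1[A^2Z_{+1}]\bigr)^{1/2}\bigl(EE_1[B_{+1}^2/Z_{+1}]\bigr)^{1/2}. \tag{11}$$
By (5), $E_1[A^2Z_{+1}]$ is the posterior mean of a Lipschitz function of $(R_{12},R_{13},R_{23},R_{123})$ that vanishes at the origin. So $EE_1[A^2Z_{+1}]\lesssim\sqrt V\lesssim\omega$.

The quantity $EE_1[B_{+1}^2/Z_{+1}]$ is the increase of $\operatorname{Var}\langle M\rangle$ caused by observing independent counts $K_j$ with means $(D/n)(1+\lambda x_j)$. Such counts arise by thinning independent Poisson$(\gamma)$ variables with retention probabilities $(1+\lambda x_j)/2$. The thinning uses $x_j$ only if the $j$-th variable is non-zero, which has probability at most $\gamma$. The counts are therefore no more informative than raising $h$ to $h+\gamma$, and $EE_1[B_{+1}^2/Z_{+1}]\le\delta_2$.

As $\zeta\le3\sqrt{\varepsilon\omega}$, the right side of (11) is $O(\omega\sqrt{\varepsilon\delta_2})$. Substitute both bounds in (9) and use $I(N,h)\le I(N+1,h)$. $\square$

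**Theorem 5.2.** *Uniformly in $0\le\zeta\le3\sqrt{\varepsilon\omega}$, we have $I(n,0)\lesssim n\omega$.*

*Proof.* Put $H=I/(n\omega)$. By lemma 5.1 there is a constant $H_0$ such that, wherever $H\ge H_0$, at least one of the following holds:

* the step $N\to N+1$ increases $H$ by at least $c_0H^2/(n\omega)$;
* the step $h\to h+\gamma$ increases $H$ by at least $c_0H^2/(n\varepsilon\omega)$.

By $I\le N$ and (1), we have $H\lesssim1/\omega\le n\varepsilon\omega\lesssim n\omega$. These guaranteed increments are therefore $O(H)$. After decreasing $c_0$, the respective step lowers $1/H$ by at least $c_0/(n\omega)$ or $c_0/(n\varepsilon\omega)$.

Suppose $H(n,0)\ge H_0$. Starting from $(n,0)$, take such steps for as long as lemma 5.1 applies. Throughout, $H$ stays above $H_0$. When the walk stops, it has made at least $n\varepsilon/2-1\ge n\omega/4-1$ steps of the first kind, or at least $\varepsilon\omega/\gamma\asymp n\varepsilon\omega$ steps of the second. Since $n\omega\to\infty$, in either case $1/H$ has decreased by at least a positive constant. As $1/H$ remains positive, $H(n,0)\lesssim1$. $\square$

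### 5.2 The minimax lower bound

**Theorem 5.3.** *Fix $0<\beta<1/2$. Let $(c_n,d_n)\in\mathscr C$, $\beta n\le m_n\le n/2$ and $k_n=o(r_n(m_n))$. Then every sequence of estimators $\tilde m$ satisfies*
$$\min_{\theta:\,m_\theta\le m_n}P_\theta\bigl(|\tilde m-m_\theta|\le k_n\bigr)\to0 .$$
*Consequently, with constants depending only on $\mathscr C$ and $\beta$,*
$$\inf_{\tilde m}\ \max_{\theta:\,m_\theta\le m}P_\theta|\tilde m-m_\theta|\asymp r_n(m),\qquad\beta n\le m\le n/2 .$$

*Proof.* Let $P^\zeta$ be the law of the graph when the labels are independent with mean $\zeta$. Passing to subsequences, we may assume that $\omega\to0$ or that $\omega$ is bounded away from zero.

*Suppose $\omega\to0$.* The graph is the set of non-zero counts in the auxiliary experiment with $N=n$, $h=0$ and parameters $c'=-n\log(1-c/n)$, $d'=-n\log(1-d/n)$. This substitution changes $s$ by $O(1/n)$, and it changes $\varepsilon$ and $\omega$ by bounded factors. We use their new values.

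Put $r=(n\omega)^{-1/2}\asymp r_n(m_n)/n$. By (1), $\mu+2r\le3\sqrt{\varepsilon\omega}$. Total variation distance is at most the integral of the square root of the Fisher information, so theorem 5.2 gives
$$\|P^\zeta-P^{\zeta'}\|_{TV}\lesssim|\zeta-\zeta'|/r,\qquad0\le\zeta,\zeta'\le\mu+2r. \tag{12}$$

Both $k_n/n$ and $n^{-1/2}$ are $o(r)$. Choose $a_n$ and integers $j_n\to\infty$ with $k_n/n+n^{-1/2}=o(a_n)$ and $j_na_n=o(r)$. Let $\zeta_i=\mu+r+ia_n$ for $1\le i\le j_n$. The events
$$\mathcal E_i=\{|1-2\tilde m/n-\zeta_i|<a_n/2\}$$
are disjoint. By (12), some $i$ therefore has $P^{\zeta_i}(\mathcal E_i)\le1/j_n+o(1)$. Under the prior with mean $\zeta_i$ we have $\mu_\theta=\zeta_i+O_P(n^{-1/2})$. So with probability tending to one, $m_\theta\le m_n$, and $|\tilde m-m_\theta|\le k_n$ implies $\mathcal E_i$. This proves the first claim in this case.

*Suppose $\omega$ is bounded away from zero.* Then $k_n=o(\sqrt n)$. Take independent labels with mean $\zeta=1-\beta$, so that $m_\theta\le m_n$ with probability tending to one. In this part constants may depend on $\beta$. For typical labels, the number of isolated vertices in either community has conditional mean of order $n$ and variance $O(n)$. Hence both numbers exceed $c_0n$ with probability tending to one.

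Condition on the graph and on the labels of all non-isolated vertices. Let $k$ be the number of isolated vertices, and let $j$ of them have label $-1$. The likelihood depends on the remaining labels only through the total label sum $M_0-2j$, where $M_0$ is fixed by the conditioning. The conditional mass function of $j$ is
$$f(j)\propto\binom kj\Bigl(\frac{1-\zeta}{1+\zeta}\Bigr)^j\Bigl(\frac{1-c/n}{1-d/n}\Bigr)^{(M_0-2j)^2/4}.$$
Where $\min(j,k-j)\ge c_0n/2$, the second differences of $\log f$ are $O(1/n)$. So if $\min(j,k-j)\ge c_0n$, then $f(j+i)+f(j-i)\gtrsim f(j)$ for $1\le i\le\sqrt n$. Summing over $i$ gives $f(j)\lesssim n^{-1/2}$. At most $2(2k_n+1)$ values of $j$ are compatible with $|\tilde m-m_\theta|\le k_n$, so this event has probability $O((k_n+1)/\sqrt n)+o(1)\to0$.

The first claim holds along arbitrary sequences, so Markov's inequality gives the uniform lower bound on the risk. The upper bound is theorem 3.2. $\square$

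**Example 5.4.** The choice $m=n/2$ places no restriction on $\theta$ and gives statements (i.) and (ii.). At $s=1$, the rate is $n^{2/3}$ as long as $n/2-m\lesssim n^{2/3}$. For more unequal communities it is $n/\sqrt{n/2-m}$.

## 6 Uncertainty quantification

An interval computed from the graph has *level $1-\alpha$ on $\{m_\theta\le m\}$* if it contains $m_\theta$ with $P_\theta$-probability at least $1-\alpha$ for each such $\theta$.

**Corollary 6.1.** *Fix $0<\alpha<1$ and let $\beta n\le m\le n/2$. The interval $\hat m\pm Cr_n(m)/\alpha$ has level $1-\alpha$ on $\{m_\theta\le m\}$. Every interval of that level has expected length at least $\delta r_n(m)$ under some such $\theta$, where $\delta>0$ depends only on $\alpha,\beta$ and $\mathscr C$.*

*Proof.* The first statement follows from theorem 3.2 and Markov's inequality. If the second failed, there would be a sequence of intervals whose lengths are at most some $k_n=o(r_n(m))$ with probability tending to one, uniformly in $\theta$. Their midpoints would contradict theorem 5.3. $\square$

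Let $\Pi(\cdot\mid X)$ be the posterior for the uniform prior on assignments, as used by Kleijn and van Waaij (2021).

**Corollary 6.2.** *Let $s\le1$, $k_n/\sqrt n\to\infty$ and $k_n=o(r_n(n/2))$. There are assignments $\theta_n$ with $m_{\theta_n}\le n/2-4k_n$ and*
$$P_{\theta_n}\Pi\bigl(\{\theta:m_\theta\ge n/2-k_n\}\mid X\bigr)\to1 .$$
*In particular, an equal-tailed credible interval for $m$ of any fixed level below one has coverage tending to zero along $\theta_n$, even after enlargement by $k_n$.*

*Proof.* The prior predictive distribution is $P^0$. Under it, the expected posterior mass of $\{m_\theta<n/2-k_n\}$ equals the prior mass, which tends to zero. By (12) with $\mu=0$, the same is true under $P^\zeta$ for $\zeta=10k_n/n$. Labels with mean $\zeta$ have $m_\theta=n/2-5k_n+O_P(\sqrt n)$, so a suitable $\theta_n$ exists by averaging. $\square$

## 7 Discussion

The three rates correspond to three kinds of information. Below the threshold, the number of edges already attains the optimal order. At the threshold, paths of all lengths up to $n^{1/3}$ carry comparable information about $\mu_\theta^2$. Pooling them reduces the variance from $n^{-1}$ to $n^{-4/3}$. Above the threshold, long paths reduce the error to the order $\sqrt n$ imposed by isolated vertices.

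The results concern orders of magnitude, and we have not computed the constants. We make no claim that $\hat m$ can be evaluated efficiently. The edge probabilities are assumed known, and it remains open how the rates change when they are not. It would also be of interest to find a prior on the size whose credible intervals attain the length in corollary 6.1 with uniform coverage.

## Appendix A: Variance of path averages

*Proof of lemma 3.1.* For an edge $e=\{i,j\}$, write $x_e=x_ix_j$ and $Y_e=x_e+\xi_e$. The $\xi_e$ are independent and centred, with variances at most $(n/s)(1+\lambda x_e)$. Let $\mathcal P_\ell=(v_0,\dots,v_\ell)$ be a uniformly random self-avoiding path, with expectation $\mathbb E$. Expanding in the orthogonal monomials $\prod_{e\in F}\xi_e$ gives
$$\operatorname{Var}T_L\le\sum_{F\ne\emptyset}a(F)^2\Bigl(\frac ns\Bigr)^{|F|}\prod_{e\in F}(1+\lambda x_e),\qquad a(F)=\frac1L\sum_{\ell\le L}\mathbb E\bigl[1\{F\subset\mathcal P_\ell\}x_{v_0}x_{v_\ell}\bigr].$$

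Only unions $F$ of $k\ge1$ vertex-disjoint paths contribute. If $F$ has $j$ edges, it has $j+k\le L+1$ vertices. The event $F\subset\mathcal P_\ell$ splits according to the order and orientations of the components, for which there are $k!\,2^k$ choices, and the numbers of edges in the gaps. The $k-1$ inner gaps are positive, while the two outer gaps may be zero. Each resulting event has probability $(n-j-k)!/n!\lesssim n^{-j-k}$, because $L^2\lesssim n$.

Suppose $i\in\{0,1,2\}$ outer gaps are positive. The corresponding endpoints are sampled without replacement from the vertices outside $F$, whose mean label is $O(\mu_\theta+L/n)=O(1/L)$. The conditional mean of $x_{v_0}x_{v_\ell}$ is therefore $O(L^{-i})$. Over all $\ell\le L$, there are at most $2\binom L{k-1+i}\le2L^{k-1+i}/(k-1)!$ such choices of gaps. Hence
$$|a(F)|\lesssim k\,2^kL^{k-2}n^{-j-k}.$$

The matrix $(\mathbf 1\mathbf 1^{\mathsf T}+\lambda xx^{\mathsf T})/n$ has non-negative entries, and its non-zero eigenvalues are among
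$$\tfrac12\Bigl(1+\lambda\pm\sqrt{(1-\lambda)^2+4\lambda\mu_\theta^2}\Bigr).$$
Its norm is thus at most $1+C\mu_\theta^2$, and $(1+C\mu_\theta^2)^L\lesssim1$. So the sum of $\prod_e(1+\lambda x_e)$ over ordered $k$-tuples of oriented paths, of given lengths with total $j\le L$, is $O(n^{j+k})$. Each $F$ corresponds to $k!\,2^k$ such tuples. Summing over the lengths and using (2),
$$\operatorname{Var}T_L\lesssim\sum_{k\ge1}\frac{k^24^kL^{2k-4}}{k!\,2^k}\Bigl(\frac{G_L}n\Bigr)^k=L^{-4}\sum_{k\ge1}\frac{k^2(2v_L)^k}{k!}\lesssim\frac{v_L}{L^4}.\qquad\square$$

## Appendix B: Tail bounds for overlaps

*Proof of lemma 4.1.* Under $E\langle\cdot\rangle$ each $x^a$ has the prior law, so the bound on $R_a$ is Hoeffding's inequality.

*Change of measure.* Let $Q$ be the law of independent Poisson$(D/n)$ counts, and let $\mathcal L_x$ be the density of the counts given $x$ with respect to $Q$. Let $\mathcal L$ be the average of $\mathcal L_x$ under the prior conditioned on the revealed labels. Draw $k\le4$ independent samples from this conditional prior. After averaging over the revealed labels, the vectors $(x_i^1,\dots,x_i^k)$ are independent over $i$, with law
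$$\nu=(1-h)\pi^{\otimes k}+h\,\pi_{\rm diag},$$
where $\pi_{\rm diag}$ is the law of $k$ identical copies of one label. For $|S|\ge2$, the moments $\nu_S=\int\prod_{a\in S}x_i^a\,d\nu$ lie in $[0,\zeta^2+h]\subset[0,12\varepsilon\omega]$.

The Poisson generating function gives $E_Q\prod_{a\le k}\mathcal L_{x^a}\lesssim e^{N\Phi}$, where
$$\Phi=\frac t2\sum_{S\subset\{1,\dots,k\},\,|S|\ge2}\lambda^{|S|-2}R_S^2 .$$
The event $\{\mathcal L\le y\}$ has probability at most $y$. On its complement we bound $\mathcal L^{1-k}$ by $y^{1-k}$. For any set $\mathcal A$ of $k$-tuples, this gives
$$E\langle1_{\mathcal A}\rangle\le\inf_{y>0}\Bigl(y+Cy^{1-k}\int_{\mathcal A}e^{N\Phi}d\nu^{N}\Bigr)\lesssim\Bigl(\int_{\mathcal A}e^{N\Phi}d\nu^N\Bigr)^{1/k}. \tag{13}$$

*Two samples.* Under $\nu^N$, the overlap $R_{12}$ is an average of independent signs with mean $\nu_{12}$. Their Cramér rate function at $y$ is at least $y^2/2+y^4/12-2\nu_{12}|y|$. By (13),
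$$E\langle1\{R_{12}=y\}\rangle\lesssim\exp\Bigl(\frac N2\Bigl(\frac{t-1}2y^2-\frac{y^4}{12}+24\varepsilon\omega|y|\Bigr)\Bigr).$$
Summing over at most $N+1$ values of $y$ proves the bound on $u$ in case (A). In both cases it shows that $|R_{12}|>\eta$ has exponentially small probability for each fixed $\eta>0$. By Markov's inequality and (4) with exponent $2\lceil\log^2n\rceil$, the event $|R_S|>2\eta$ has probability $o(n^{-2})$ for all $|S|\ge2$. Letting $\eta$ decrease slowly gives the sequence $\eta_n$.

*Four samples.* Let $f$ be the empirical distribution of the vectors $(x_i^1,\dots,x_i^4)$. We identify $f$ and $\nu$ with their densities with respect to the uniform law on $\{-1,1\}^4$. Their Fourier coefficients are $R_S$ and $\nu_S$.

Restrict attention to those $f$ that satisfy the first two bounds of the lemma. Then $\max(f,\nu)\le1+\delta$, where $\delta=o(1)$ and $\delta\lesssim\varepsilon+u+\tau$. The pointwise inequality $f\log(f/\nu)-f+\nu\ge(f-\nu)^2/(2\max(f,\nu))$ and Parseval's identity give
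$$\mathrm{KL}(f\|\nu)\ge\frac{1-\delta}2\sum_{|S|\ge2}R_S^2-C\varepsilon\omega(u+\tau).$$
We have $t\le1+2\varepsilon$, and $t|\lambda|$ is bounded away from one from below. Therefore
$$\Phi-\mathrm{KL}(f\|\nu)\le-2c_0\tau^2+C(\varepsilon+u+\tau)u^2+C\varepsilon\omega(u+\tau)\le-c_0\tau^2+C(u^3+\varepsilon u^2+\varepsilon\omega^2).$$
There are at most $(N+1)^{16}$ empirical distributions, and each has $\nu^N$-probability at most $e^{-N\,\mathrm{KL}(f\|\nu)}$. If $f$ violates the asserted bound on $\tau^2$ with a sufficiently large constant, it contributes at most $e^{-\log^2n}$ to the integral in (13). This proves the remaining bound. $\square$

## Appendix C: Adding one vertex

*Proof of lemma 4.2.* Take either $f=1$, or $f=x_v$ with all expressions averaged over $v\le N$. The average of $f(x^1)f(x^2)$ is $w=1$ in the first case and $w=R_{12}$ in the second. Adding a vertex adds data, so by exchangeability
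$$U\le E\langle\sigma\rangle_+^2,\qquad V\le N^{-1}+E\langle\sigma x_v\rangle_+^2 .$$
Moreover $\langle R_{12}R_{13}R_{23}\rangle\ge0$, since it is the trace of the cube of the positive semi-definite matrix $\langle xx^{\mathsf T}\rangle/N$. It therefore suffices to prove
$$E\langle\sigma f\rangle_+^2\le E\bigl\langle w(tR_{12}-t^2R_{13}R_{23})\bigr\rangle+CE\bigl\langle|w|(h+\zeta^2+\chi)\bigr\rangle. \tag{14}$$

Let $\kappa=1/(1-|\lambda|)$. Both $1/Z$ and $1/Z_\sigma$ are at most $C\kappa^{\sum_jK_j}$. So for $g\ge0$, both $E_1[g/Z]$ and $E_1[g/Z_\sigma]$ are at most $CE_\kappa g$. By (5), the event that $\sigma$ is revealed thus contributes at most
$$Ch\max_\sigma EE_\kappa\langle f\psi_\sigma\rangle^2\lesssim hE\langle|w|\rangle .$$
The event that $\sigma$ is hidden contributes at most $EE_1[F^2/Z]$, where $F=\sum_\sigma\pi(\sigma)\sigma\langle f\psi_\sigma\rangle$. The identity $1/Z=1-(Z-1)+(Z-1)^2/Z$ gives
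$$E_1[F^2/Z]\le E_1[F^2]-E_1[F^2(Z-1)]+CE_\kappa[F^2(Z-1)^2]. \tag{15}$$

The three expectations involve $k=2,3,4$ posterior samples. By (5), each has the form $\langle w\Psi_k\rangle$. Here $\Psi_k$ is the average, over independent $\sigma^a\sim\pi$, of $\sigma^1\sigma^2$ times an alternating sum of exponentials indexed by $\{1,2\}\subset J\subset\{1,\dots,k\}$.

Expand the exponentials to second order in the overlaps. The remainder is $O(\bar R^3)$. The alternating sum retains exactly those monomials whose index sets together cover $\{3,\dots,k\}$. Averaging over the $\sigma^a$ multiplies $R_S$ by $\zeta^{|S\triangle\{1,2\}|}$, and $R_SR_{S'}$ by $\zeta^{|S\triangle S'\triangle\{1,2\}|}$. Every term of total degree at least three in $\zeta$ and the overlaps is $O(\bar R^3)$. The other terms are as follows.

* For $k=2$, they are $\zeta^2+tR_{12}$.
* For $k=3$, they are $t\lambda\zeta R_{123}+t^2R_{13}R_{23}$.
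* For $k=4$, every linear monomial carries a factor $\zeta^2$. A quadratic monomial without a factor $\zeta$ has $S\triangle S'=\{1,2\}$ and $\{3,4\}\subset S\cap S'$. This leaves bounded multiples of $R_{34}R_{1234}$ and $R_{134}R_{234}$.

Hence $\Psi_2=\zeta^2+tR_{12}+O(\chi)$, $\Psi_3=t^2R_{13}R_{23}+O(\chi)$ and $\Psi_4=O(\chi)$. Substitution in (15) proves (14). $\square$
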